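# A METRIC NERVE THEOREM: WASSERSTEIN SINGULAR VECTORS RECOVER THE HIDDEN MANIFOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wasserstein singular vectors (WSV) equip the samples and the features of a data matrix with metrics that determine each other through optimal transport. The two geometries are known to agree when the features have small spread. We ask whether they agree with the space that generated the data. Suppose the features are small receptive fields on an unknown closed Riemannian manifold $M$. For every $M$ and an open dense set of densities, we prove that both squared WSV metrics are bi-Lipschitz equivalent to the geodesic distance, up to an additive error that vanishes as the code is refined. Either side then yields the homology of $M$. For $n$ random features, order $\log n$ active features per sample suffice at any fixed resolution. For arbitrary smooth positive densities, the two sides converge along subsequences to a common solution of a fully nonlinear eigenvalue equation on $M\times M$. Recovery can fail only if heat flow on $M$ factors through a nontrivial quotient. Such failures occur: on suitable products, an entire factor disappears from both geometries although the spread tends to zero.

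## 1 INTRODUCTION

Many representations encode a continuous variable by a population of units, each of which responds on a small region of a hidden space $M$. An observer sees neither $M$ nor the regions, only a matrix of activations. Two classical theorems explain why the support of this matrix carries the topology of $M$. Dowker's theorem identifies the shape of the rows with the shape of the columns. The nerve theorem identifies that shape with $M$ when the regions form a good cover and their intersections are sampled. This is the basis of topological decoding of place cells (Curto & Itskov, 2008).

The Wasserstein singular vectors of Huizing et al. (2022) turn the same matrix into two metric spaces. Anonymous (2026) proves that they exist for almost every matrix and establishes the metric counterpart of Dowker's theorem: features of small spread make the two spaces close to each other. As that paper points out, this does not say what the common geometry is. Its experiments include codes of low spread in which a hidden circle is cut open or collapsed. What is missing is the metric counterpart of the nerve theorem.

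There are three difficulties. First, spread is measured in the unknown WSV metric, so a field that is small in $M$ need not obviously have small spread. Second, for fields of radius $\varepsilon$ the geometry enters one transport step at order $\varepsilon^2$, while in a sparse code the sampling error of that step is nearly of order $\varepsilon$. Third, positivity of the distances for each finite matrix does not stop them from tending to zero as the matrix grows.

Our contributions are:

- A metric nerve theorem. On every closed connected manifold and for an open dense set of densities, both WSV geometries recover $M$, metrically and homologically (Theorem 1 and Corollary 1).
- Regularity. Fields that are small in $M$ have small WSV spread, with no genericity assumption (Theorem 2).
- A continuum equation for WSV, and a description of the only way in which recovery can fail (Theorems 3 and 4).
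- The limits on round spheres, and the loss of a factor on products, which shows that genericity cannot be dropped (Section 4).

## 2 RECEPTIVE-FIELD CODES

Let $X,Y$ be finite sets with at least two elements, and let $\pi$ be a distribution on $X\times Y$ with positive marginals. Its row and column conditionals are $\varphi_x$ and $\psi_y$. Write $\mathsf{OT}^v$ for the optimal transport cost with ground cost $v$. For a pair of pseudometrics $v=(v_X,v_Y)$, the WSV problem is

$$\mathsf{OT}^{v_Y}(\varphi_x,\varphi_{x'})=\mu\,v_X(x,x'),\qquad \mathsf{OT}^{v_X}(\psi_y,\psi_{y'})=\mu\,v_Y(y,y'),\tag{1}$$

abbreviated $T_\pi v=\mu v$. This is the unregularized problem of Huizing et al. (2022). The 2-Wasserstein geometries of Anonymous (2026) are $d_X=\sqrt{v_X}$ and $d_Y=\sqrt{v_Y}$, with eigenvalue $\lambda=\sqrt\mu$.

**Definition 1 (Leading pairs).** A *leading pair* is a pair of pseudometrics $v$ with largest entry $1$ that solves (1) with the largest possible $\mu$.

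Leading pairs always exist, and every normalized solution $v$ consisting of genuine metrics is leading (Lemma 1). This includes the solutions constructed in Theorem 1 of Anonymous (2026). Our results hold for all leading pairs and do not require uniqueness.

**The hidden space.** Fix a closed connected smooth Riemannian manifold $M$ of dimension $m\ge1$, with geodesic distance $d_M$. Fix smooth positive functions $p,q$ on $M$, the densities of samples and of features. They need not be normalized, and we write $p(U)=\int_Up$. Fix a Lipschitz nonincreasing profile $K:[0,\infty)\to[0,\infty)$ that vanishes on $[1,\infty)$, scaled so that $\nu(du)=K(|u|)\,du$ is a probability measure on $\mathbb R^m$.

**Definition 2 (Codes).** Let $\varepsilon,\delta>0$. A distribution $\pi$ on $X\times Y$, with $X,Y\subset M$, is an *$(\varepsilon,\delta)$-code* if there are measurable partitions $(U_x)_{x\in X}$ and $(U_y)_{y\in Y}$ of $M$ into sets of positive volume, with $U_x\subset B(x,\delta\varepsilon)$ and $U_y\subset B(y,\delta\varepsilon)$, such that

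$$\pi(x,y)\propto p(U_x)\,q(U_y)\,h(x,y),\qquad \big|h(x,y)-K(d_M(x,y)/\varepsilon)\big|\le\delta\,\mathbf 1[d_M(x,y)\le2\varepsilon].$$

A statement holds *for all sufficiently fine codes* if it holds whenever $\varepsilon$ and $\delta$ are below a threshold. The threshold may depend on $M,p,q,K$ and the parameters of the statement.

No relation between $\varepsilon$ and $\delta$ is imposed. The positions in $M$ are hidden, since (1) uses only the matrix $\pi$.

**Proposition 1 (Random codes).** *Let $X$ and $Y$ each consist of at least $n\ge2$ independent points, with densities proportional to $p$ and $q$. Let $\varepsilon,\delta\le1$ and $\pi(x,y)\propto K(d_M(x,y)/\varepsilon)$. There is $C_\delta$ such that, if $n\varepsilon^m\ge C_\delta\log n$, then $\pi$ is an $(\varepsilon,\delta)$-code with probability at least $1-n^{-2}$.*

With $n$ features, each sample may thus activate only $O(\log n)$ of them. This is also the order needed for random fields to cover $M$ at all. ReLU encoders give examples too. If $M$ is a submanifold of the unit sphere, then $\mathrm{ReLU}(\langle x,y\rangle-1+\varepsilon^2/2)$ has the profile $(1-r^2)_+$, up to normalization and an error $O(\varepsilon^2)$.

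**Notation.** Put

$$V=\log(pq),\qquad L=\Delta+\nabla V\cdot\nabla,\qquad s^2=\int u_1^2\,\nu(du),\qquad \tau=s^2\varepsilon^2/2 .$$

The operator $L$ is self-adjoint for the probability measure $\mathfrak m\propto e^V\mathrm{vol}$. The eigenvalues of $-L$ are $0=\Lambda_0<\Lambda_1\le\Lambda_2\le\cdots$.

**Lumpings.** Degenerate solutions of (1) correspond to quotients through which the matrix factors (Anonymous, 2026, Theorem 2). We need the same notion for the hidden space.

**Definition 3 (Lumpings of the hidden space).** A *lumping* of $(M,V)$ is a closed equivalence relation on $M$ such that every $e^{tL}$, $t>0$, preserves the set of continuous functions that are constant on its classes. We call $V$ *unlumpable* if the only lumpings are equality and the total relation.

The orbits of a compact group of isometries preserving $V$ form a lumping. So do the fibres of a Riemannian product with a product density.

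## 3 THE METRIC NERVE THEOREM

**Theorem 1 (Metric nerve theorem).** *For every $M$ there is an open dense set $\mathcal U\subset C^\infty(M)$, containing all unlumpable $V$, with the following property. If $V\in\mathcal U$, there are constants $0<c<C$ and $\kappa\in(0,\Lambda_1]$, depending only on $M$ and $V$, such that for every $r>0$ and all sufficiently fine codes, every leading pair satisfies*

$$c\,d_M-r\le d_X^2\le C\,d_M+r\quad\text{on }X\times X,\qquad c\,d_M-r\le d_Y^2\le C\,d_M+r\quad\text{on }Y\times Y,$$

*and $|(1-\lambda^2)/\tau-\kappa|\le r$.*

The recovered distances $d_X,d_Y$ therefore behave like $\sqrt{d_M}$. This agrees with the concave distance profiles reported for the circle in Appendix D of Anonymous (2026). Let $R_r(X)$ be the Vietoris–Rips complex whose simplices are the sets of $d_X$-diameter at most $r$.

**Corollary 1 (Homology).** *Let $V\in\mathcal U$. There are $C_1>1$ and $r_0>0$ such that, for every $r\in(0,r_0)$ and all sufficiently fine codes, the image of*

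$$H_*(R_r(X))\longrightarrow H_*(R_{C_1r}(X))$$

*is isomorphic to $H_*(M)$. The same holds for $(Y,d_Y)$.*

The proofs are in Section B. They rest on the next three theorems, the first two of which hold for every $V$.

**Regularity.**

**Theorem 2 (Small fields have small spread).** *For every $\alpha\in(0,1)$ there is $C_\alpha$ such that, for all sufficiently fine codes, every leading pair satisfies*

$$v_X\le C_\alpha(d_M+\delta\varepsilon)^\alpha,\qquad v_Y\le C_\alpha(d_M+\delta\varepsilon)^\alpha.$$

*In particular, the squared spread $\frac12\sum_{x,x'}\psi_y(x)\psi_y(x')\,d_X(x,x')^2$ of every feature is $O(\varepsilon^\alpha)$.*

The matrix defines a random walk that alternates between samples and features. Equation (1) bounds $v$ in terms of any step-by-step coupling of two such walks. At each scale we make the two walks follow a mirror coupling in $\mathbb R^m$. The sampling errors are too large to be bounded one step at a time, but reversibility makes them cancel along a path.

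**The continuum equation.** For smooth $\Psi$ on $M\times M$ define

$$\mathcal H\Psi=L_x\Psi+L_{x'}\Psi-2\,\|\nabla_x\nabla_{x'}\Psi\|_*,$$

where $\|\cdot\|_*$ is the sum of the singular values. Consider the equation

$$\mathcal Hw+\kappa w=0\qquad\text{on }M\times M.\tag{2}$$

A continuous $w$ is a viscosity *subsolution* if $\mathcal H\Psi+\kappa w\ge0$ at every local maximum of $w-\Psi$, for every smooth $\Psi$. It is a *supersolution* if the reverse inequality holds at every local minimum, and a *solution* if it is both. Write $\mathrm{Lip}_1(w)$ for the functions $f$ with $|f(x)-f(x')|\le w(x,x')$.

**Theorem 3 (Continuum limit).** *Every sequence of leading pairs of codes with $\varepsilon,\delta\to0$ has a subsequence along which*

$$\max_{X\times X}|v_X-w|\to0,\qquad \max_{Y\times Y}|v_Y-w|\to0,\qquad (1-\mu)/\tau\to\kappa,$$

*for a continuous pseudometric $w$ on $M$ with $\max w=1$. Every such limit has the following properties.*

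*(a) It is a viscosity solution of (2), and $0<\kappa\le\Lambda_1$.*

*(b) $w\le Cd_M$, where $C$ depends only on $M$ and $V$ and is locally bounded in $V$.*

*(c) $e^{\kappa t}e^{tL}$ preserves $\mathrm{Lip}_1(w)$ for all $t>0$, and the zero classes of $w$ form a lumping.*

For unlumpable $V$, clause (c) makes $w$ a genuine metric. Heat flow then turns $w$-Lipschitz functions into a smooth embedding of $M$ that is still $w$-Lipschitz. This gives the lower bound $w\ge c\,d_M$.

**Genericity.**

**Theorem 4 (Generic unlumpability).** *For every $M$, the unlumpable $V$ contain a dense $G_\delta$ subset of $C^\infty(M)$.*

The Riemannian metric stays fixed here, so the theorem applies to round spheres and flat tori as well. A finite matrix has finitely many partitions to exclude, while $M$ has infinite-dimensional families of them. We exclude them by countably many conditions on eigenfunctions.

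## 4 SYMMETRIC EXAMPLES

**Proposition 2 (Spheres and products).** *Let $(w,\kappa)$ be a limit as in Theorem 3.*

*(a) If $M$ is the unit sphere $S^m$ and $V$ is constant, then $\kappa=m$ and $w(x,x')=\|x-x'\|$ for a seminorm on $\mathbb R^{m+1}$. For $m=1$, every seminorm with $\max w=1$ arises from some sequence of codes.*

*(b) Let $M=M_1\times S^k_b$, where $\dim M_1\ge1$ and $S^k_b$ is a round sphere of radius $b$ and dimension $k\ge1$. Let $V$ depend only on the first factor. If $k/b^2>\Lambda_1(M_1,V)$, then $w$ vanishes between any two points of the same fibre $\{x_1\}\times S^k_b$.*

The proof is in Section C. In (a), the Euclidean norm gives the sine profile that Huizing et al. (2022) observed on the circle. The other seminorms show that Theorem 3 needs subsequences.

In (b), the features tile $M$, their spread tends to zero, and the sample and feature geometries agree in the limit. Nevertheless both lose the sphere. Small spread alone therefore does not certify the hidden geometry, even for ideal receptive fields. By Theorem 1, an arbitrarily small smooth change of the sampling density restores the lost factor, although the constant $c$ may then be small.

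## 5 RELATED WORK

**Wasserstein singular vectors.** Huizing et al. (2022) introduced the problem, proved existence with a regularizer, and studied translated histograms numerically. Auffenberg et al. (2025) analyse algorithms for regularized versions. Anonymous (2026) proves generic unregularized existence and compares the two sides. These theorems concern one fixed matrix. We know of no earlier theorem relating its WSV metrics to a general hidden manifold.

**Eigendistances.** Völlering (2017) studies the one-sided problem, whose solutions have constant coarse Ricci curvature in the sense of Ollivier (2009). The observation that the zero classes of a solution define a quotient chain is his. In his Sections 6.4 and 6.5 he notes the difficulty of defining eigendistances for diffusions, and asks when they converge along with the chains. Equation (2) provides a definition, and Theorem 3 gives subsequential convergence for the walks considered here.

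**Couplings.** Mirror coupling is due to Lindvall & Rogers (1986), and on manifolds to Kendall (1986) and Cranston (1991). We use a standard discrete version (see Eberle & Majka, 2019) and the analytic version of Ishii & Lions (1990). The relation between coupling rates and spectral gaps, reflected in $\kappa\le\Lambda_1$, is discussed by Burdzy & Kendall (2000). The cancellation in Lemma 3 uses the $H^{-1}$ method of Kipnis & Varadhan (1986) and the forward–backward martingales of Lyons & Zheng (1988).

**Manifold learning.** Linear methods recover manifolds from local kernels (Coifman & Lafon, 2006). Our partitions follow those used for spectral convergence by Calder & García Trillos (2022). Calder et al. (2022) use mirror coupling to prove Lipschitz estimates for graph Poisson equations when $n\varepsilon^{m+4}\gtrsim\log n$. Armstrong & Venkatraman (2023) obtain large-scale regularity on much sparser graphs by homogenization. These results concern linear equations, whereas (1) is a nonlinear equation on pairs of points.

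**Quotients of manifolds.** Algebras of functions preserved by the Laplacian, and their relation to submetries, are studied on spheres by Mendes & Radeschi (2020) and on homogeneous spaces by Lin et al. (2025). Generic simplicity of spectra, the first step of Theorem 4, is classical (Uhlenbeck, 1976).

## 6 OUTLOOK

**Theory.** For $V\in\mathcal U$ we show that the eigenvalue converges and that all limiting metrics are uniformly bi-Lipschitz to $d_M$. We do not show that the limiting metric is unique. The lower constant $c$ and the required fineness come from compactness and are not explicit.

**Application.** Our codes have fields of a common profile, although the arbitrary Riemannian metric lets their size and orientation vary smoothly. Trained autoencoders may have fields of unrelated shapes, and whether training produces codes covered by Theorem 1 is a separate question. Proposition 2(b) also bears on disentanglement: in that example, exact independence of the factors makes the leading pair discard the one that mixes faster.

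## REFERENCES

Anonymous. Wasserstein singular vectors and metric Dowker duality for interpretable feature geometry. Submission to ICLR 2027, 2026.

S. Armstrong and R. Venkatraman. Quantitative homogenization and large-scale regularity of Poisson point clouds. arXiv:2309.12900, 2023.

N. Aronszajn. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.*, 36, 1957.

J. Auffenberg, J. Bresch, O. Melnyk, and G. Steidl. Unsupervised ground metric learning. arXiv:2507.13094, 2025.

K. Burdzy and W. S. Kendall. Efficient Markovian couplings: examples and counterexamples. *Ann. Appl. Probab.*, 10, 2000.

J. Calder and N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.*, 60, 2022.

J. Calder, N. García Trillos, and M. Lewicka. Lipschitz regularity of graph Laplacians on random data clouds. *SIAM J. Math. Anal.*, 54, 2022.

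F. Chazal and S. Oudot. Towards persistence-based reconstruction in Euclidean spaces. In *Symposium on Computational Geometry*, 2008.

R. R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.*, 21, 2006.

M. G. Crandall, H. Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.*, 27, 1992.

M. Cranston. Gradient estimates on manifolds using coupling. *J. Funct. Anal.*, 99, 1991.

C. Curto and V. Itskov. Cell groups reveal structure of stimulus space. *PLoS Comput. Biol.*, 4, 2008.

A. Eberle and M. B. Majka. Quantitative contraction rates for Markov chains on general state spaces. *Electron. J. Probab.*, 24, 2019.

G.-J. Huizing, L. Cantini, and G. Peyré. Unsupervised ground metric learning using Wasserstein singular vectors. In *ICML*, 2022. arXiv:2102.06278.

H. Ishii. On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions. *Funkcial. Ekvac.*, 38, 1995.

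H. Ishii and P.-L. Lions. Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. *J. Differential Equations*, 83, 1990.

W. S. Kendall. Nonnegative Ricci curvature and the Brownian coupling property. *Stochastics*, 19, 1986.

C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*, 104, 1986.

S. Lin, R. A. E. Mendes, and M. Radeschi. Manifold submetries from compact homogeneous spaces. arXiv:2512.16606, 2025.

T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Ann. Probab.*, 14, 1986.

T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

R. A. E. Mendes and M. Radeschi. Laplacian algebras, manifold submetries, and the inverse invariant theory problem. *Geom. Funct. Anal.*, 30, 2020.

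Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.*, 256, 2009.

K. Uhlenbeck. Generic properties of eigenfunctions. *Amer. J. Math.*, 98, 1976.

F. Völlering. Constant curvature metrics for Markov chains. arXiv:1712.02762, 2017.

## A PROOFS FOR SECTION 2

Unless stated otherwise, positive constants $c,C$ may change from line to line and depend only on $M,p,q,K$.

**Lemma 1.** *Every $\pi$ with positive marginals has a leading pair. Its eigenvalue satisfies $\sigma\le\mu\le1$, where $\sigma$ is the maximal correlation under $\pi$ between a function of $x$ and a function of $y$. Every normalized solution of (1) consisting of genuine metrics is leading.*

*Proof.* The map $T_\pi$ is continuous, monotone and positively homogeneous, and it preserves pseudometric pairs. Suppose that $v$ is a pair of genuine metrics with $T_\pi v\le\mu v$, and that $u\ne0$ is a pseudometric pair with $T_\pi u\ge\theta u$. Let $t$ be minimal with $u\le tv$. Then $\theta u\le T_\pi u\le t\mu v$, and evaluating at an off-diagonal entry with $u=tv$ gives

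$$\theta\le\mu.\tag{3}$$

This proves the last claim.

Let $\mathbf 1$ be the pair of discrete metrics and $\eta>0$. Apply Brouwer's theorem to the normalization of $v\mapsto T_\pi v+\eta\mathbf 1$ on the compact convex set of pseudometric pairs whose entries sum to one. It gives genuine metrics $v_\eta$ with $T_\pi v_\eta+\eta\mathbf 1=\mu_\eta v_\eta$. A subsequential limit as $\eta\to0$ is a nonzero solution of (1). Its eigenvalue still satisfies (3) for every $(u,\theta)$ as above, so after rescaling it is leading.

The singular value decomposition of conditional expectation gives nonconstant $f,g$ with $\varphi_x(g)=\sigma f(x)$ and $\psi_y(f)=\sigma g(y)$. The pair $u=(|f(x)-f(x')|,|g(y)-g(y')|)$ satisfies $T_\pi u\ge\sigma u$, so $\mu\ge\sigma$. Finally, $T_\pi$ does not increase the largest entry, so $\mu\le1$. □

*Proof of Proposition 1.* Normalize $p$ and $q$. Take the Voronoi cells of a maximal $\delta\varepsilon/3$-separated subset of $M$. They have diameter less than $\delta\varepsilon$ and volume at least $c(\delta\varepsilon)^m$, so for large $C_\delta$ there are at most $n$ of them.

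Put $\delta'=\delta/(3K(0)+3)$. By Chernoff's bound, the numbers of samples and of features in every cell are within a factor $1\pm\delta'$ of their means, except with probability at most $4n\exp(-c\delta'^2\delta^mn\varepsilon^m)\le n^{-2}$.

Divide each cell into pieces $U_x$ of equal $p$-mass, one for each sample in it. Then $1/|X|$ is within a factor $1\pm\delta'$ of $p(U_x)$. Do the same for the features, and set

$$h(x,y)=\frac{K(d_M(x,y)/\varepsilon)}{|X|\,p(U_x)\,|Y|\,q(U_y)}.$$

This differs from $K(d_M(x,y)/\varepsilon)$ by at most $3\delta'K(0)\le\delta$, and vanishes where the latter does. □

## B PROOFS FOR SECTION 3

Sections B.1 and B.2 introduce the walk of a code and control its sampling error. Section B.3 proves Theorem 2, Sections B.4 and B.5 prove Theorem 3, and Section B.6 proves Theorem 4. Section B.7 assembles Theorem 1 and Corollary 1. Throughout, $\varepsilon$ and $\delta$ are small. In Sections B.1–B.5, $o(1)$ refers to $\varepsilon,\delta\to0$.

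### B.1 THE WALK OF A CODE

Let $\widehat M$ be the disjoint union of a sample copy and a feature copy of $M$. Functions on $M$ are also read as functions on $\widehat M$. For $a\in U_x$ in the sample copy and $b\in U_y$ in the feature copy, define symmetric kernels by

$$k(a,b)=\varepsilon^{-m}h(x,y)p(a)q(b),\qquad k^0(a,b)=\varepsilon^{-m}K(d_M(a,b)/\varepsilon)p(a)q(b).$$

Both are zero between points of the same copy. Since $K$ is Lipschitz,

$$|k-k^0|\le C\delta\varepsilon^{-m}\mathbf 1[d_M\le3\varepsilon].\tag{4}$$

Hence $\deg(a):=\int k(a,b)\,db=p(a)q(a)(1+O(\delta+\varepsilon))$.

Let $(Z_j)$ be the Markov chain with kernel $P(a,db)=k(a,b)\,db/\deg(a)$. It is reversible, its stationary density is bounded above and below, and its steps have length at most $3\varepsilon$. The following three facts come from (4) and Taylor expansion in normal coordinates.

**(P1)** Given $Z_0=a$, the law of $\varepsilon^{-1}\exp_a^{-1}Z_1$ is within $C(\delta+\varepsilon)$ of $\nu$ in total variation.

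**(P2)** For $a,a'$ in the same copy, $\|P(a,\cdot)-P(a',\cdot)\|_{\rm TV}\le C(\delta+d_M(a,a')/\varepsilon)$.

**(P3)** For $F:M\to\mathbb R$ define the *sampling drift*

$$\beta_F(a)=\frac1{\deg(a)}\int(k-k^0)(a,b)\,(F(b)-F(a))\,db.$$

Then $|PF-F-\beta_F|(a)\le C\varepsilon^2\sup_{B(a,\varepsilon)}(|\nabla F|+|\nabla^2F|)$. For fixed smooth $F$, uniformly on $\widehat M$,

$$PF-F=\beta_F+\tau LF\pm\tau\,\nabla\log(q/p)\cdot\nabla F+o(\tau),\tag{5}$$

with the plus sign on the sample copy. Indeed, on that copy the kernel $k^0$ contributes $\tau(\Delta F+2\nabla\log q\cdot\nabla F)+o(\tau)$, and on the other copy $p$ replaces $q$.

Lift a leading pair to $\widehat M$ by $v(a,a')=v_X(x,x')$ for $a\in U_x$ and $a'\in U_{x'}$, and likewise on the feature copy. A *coupled walk* is a process $(Z_j,Z'_j)$, started in a common copy and adapted to a filtration $(\mathcal F_j)$, in which the conditional laws of $Z_{j+1}$ and $Z'_{j+1}$ are $P(Z_j,\cdot)$ and $P(Z'_j,\cdot)$. The walk moves from $U_x$ to $U_y$ with probability $\varphi_x(y)$, and back with probability $\psi_y(x)$. So (1) gives, for every coupled walk,

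$$\mathbb E[v(Z_{j+1},Z'_{j+1})\mid\mathcal F_j]\ge\mu\,v(Z_j,Z'_j).\tag{6}$$

Equality holds for the *optimal* coupled walk, which chooses the next pair of cells by an optimal plan in (1) and then samples within those cells.

**Lemma 2.** $0\le1-\mu\le(\Lambda_1+o(1))\tau$.

*Proof.* Let $F$ be an eigenfunction for $\Lambda_1$ of unit norm in $L^2(\mathfrak m)$. Under $\pi$, the variances of $F(x)$ and $F(y)$ tend to one. Moving a point within its cell changes $F$ by $O(\delta\varepsilon)$, so (P1) gives

$$\mathbb E_\pi(F(x)-F(y))^2=s^2\varepsilon^2\int|\nabla F|^2d\mathfrak m+o(\varepsilon^2)=(2\Lambda_1+o(1))\tau.$$

The left side is at least $2(\operatorname{Var}F(x)\operatorname{Var}F(y))^{1/2}(1-\sigma)$. Apply Lemma 1. □

### B.2 THE SAMPLING DRIFT CANCELS ALONG PATHS

**Lemma 3.** *Let $F$ be 1-Lipschitz and supported in a ball of radius $R\ge\varepsilon$, possibly all of $M$. If the law of $Z_0$ has density at most $\Gamma$, then for $N\ge1$,*

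$$\mathbb E\max_{j\le N}\Big|\sum_{i<j}\beta_F(Z_i)\Big|^2\le C\,\Gamma R^m\,N\delta^2\varepsilon^2.$$

*Proof.* For bounded $u$ on $\widehat M$ put

$$\mathcal E(u)=\iint k(a,b)(u(a)-u(b))^2,\qquad \mathcal D(u)=\varepsilon^{-m}\iint_{d_M(a,b)\le3\varepsilon}(u(a)-u(b))^2,$$

where $a$ ranges over the sample copy and $b$ over the feature copy.

*Comparison of the two forms.* By (4) and $K(0)>0$, there is $c_1>0$ with $k\ge c\varepsilon^{-m}$ for points of opposite copies within distance $c_1\varepsilon$. Take the Voronoi cells of a maximal $c_1\varepsilon/8$-separated set. Their volumes are comparable to $\varepsilon^m$. Call two cells neighbours if their closures meet, so that every cell is its own neighbour. The lower bound on $k$ holds between neighbours. In particular, the finite chain on $X\sqcup Y$ is irreducible.

Two cells within distance $3\varepsilon$ are joined by a chain of neighbours with a bounded number of steps. Repeating a cell if necessary, this number is odd, so the chain can alternate between the copies. Telescope $u(a)-u(b)$ along it, apply Cauchy–Schwarz, and average the intermediate points over their cells. Each pair of neighbours is used a bounded number of times. Hence $\mathcal D\le C\mathcal E$.

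*An energy bound.* By symmetry of the kernels, (4) and Cauchy–Schwarz,

$$\int_{\widehat M}\beta_Fu\deg=\iint(k-k^0)(a,b)\,(F(b)-F(a))(u(a)-u(b))\le C\delta\varepsilon R^{m/2}\mathcal E(u)^{1/2}.\tag{7}$$

In particular $\beta_F$ has stationary mean zero. The function $P\beta_F$ is constant on each $U_x$ and $U_y$, so irreducibility gives a solution $u_1$ of $(I-P)u_1=P\beta_F$. Then $u=\beta_F+u_1$ solves $(I-P)u=\beta_F$. For this $u$ the left side of (7) is $\mathcal E(u)$, so

$$\mathcal E(u)\le C\delta^2\varepsilon^2R^m.$$

*Forward and backward martingales.* First start the chain in stationarity. We have

$$\beta_F(Z_i)+\beta_F(Z_{i+1})=\big[u(Z_{i+1})-Pu(Z_i)\big]+\big[u(Z_i)-Pu(Z_{i+1})\big].$$

The first brackets are martingale differences. By reversibility, the second brackets are martingale differences when time runs backwards from $N$. Each has second moment at most $\mathbb E(u(Z_1)-u(Z_0))^2\le C\mathcal E(u)$. By Doob's inequality, the maximal squared partial sum of either sequence has expectation at most $CN\mathcal E(u)$.

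Summing the left side over $i<j$ gives $2\sum_{i<j}\beta_F(Z_i)+\beta_F(Z_j)-\beta_F(Z_0)$. The function $\beta_F$ is bounded by $C\delta\varepsilon$ and supported on a set of volume at most $CR^m$, so $\mathbb E\max_{j\le N}\beta_F(Z_j)^2\le CN\delta^2\varepsilon^2R^m$. This proves the bound in stationarity, without the factor $\Gamma$. The given initial law is at most $C\Gamma$ times the stationary law, and the claim follows. □

### B.3 PROOF OF THEOREM 2

Constants may now depend on $\alpha$. Let

$$S=\sup\frac{v(a,a')}{(d_M(a,a')+\delta\varepsilon)^\alpha}\in(0,\infty),$$

with the supremum over pairs in a common copy. Choose $a,a'$ with

$$v(a,a')\ge\tfrac12Sr^\alpha,\qquad r:=d_M(a,a')+\delta\varepsilon.\tag{8}$$

Since $v\le1$, it suffices to prove $r\ge r_0$ for a constant $r_0>0$.

**Step 1: $r$ is not much smaller than $\varepsilon$.** Suppose $r\le\varepsilon$. By (P2), one step from $a$ and $a'$ can be coupled so that the walkers coincide except with probability $Cr/\varepsilon$. Then (6) gives $\mu v(a,a')\le C(r/\varepsilon)S\varepsilon^\alpha$. By (8) and Lemma 2, $(r/\varepsilon)^{1-\alpha}\ge c$. So in all cases $r\ge c_0\varepsilon$ for a constant $c_0\in(0,1]$.

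We now assume $r\le r_0$ and derive a contradiction. We use parameters $A\ge1/c_0$, $R\ge10/c_0$ and $\eta\in(0,1)$, chosen below in this order. After them we choose $r_0$ and the upper bound on $\delta$. The constants $C$ do not depend on these choices. Set

$$N=\lceil(Ar/\varepsilon)^2\rceil\le2(Ar/\varepsilon)^2.$$

Let $F:M\to\mathbb R^m$ agree with normal coordinates at $a$ on $B(a,3Rr)$, vanish outside $B(a,6Rr)$, and have Lipschitz constant at most $C$. For small $r_0$, it distorts distances in $B(a,3Rr)$ by at most a factor two.

**Step 2: a mirror coupling in flat space.** We construct walks $W_j,W'_j$ in $\mathbb R^m$, started at $0$ and $F(a')$, whose increments divided by $\varepsilon$ have law $\nu$. Let $H$ be the open half-space of points closer to $W_0$ than to $W'_0$.

While the walkers differ, let $f,f'$ be the densities of their next positions. Draw $W_{j+1}$ from $f$. With probability $\min(1,f'/f)(W_{j+1})$ put $W'_{j+1}=W_{j+1}$. Otherwise let $W'_{j+1}$ be the reflection of $W_{j+1}$ in $\partial H$. The resulting density of $W'_{j+1}$ is $\min(f,f')+(f'-f)_+=f'$. Once the walkers meet, they move together.

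Since $K$ is nonincreasing, $W_j\in H$ and $W'_j\notin H$ until they meet. Hence the gap $G_j=|W_j-W'_j|$ equals $(W'_j-W_j)\cdot e$, where $e$ is the outward unit normal of $H$. It is a martingale, so $\mathbb EG_N\le r$. Also,

$$\mathbb P(G_N>0)=\mathbb P(W_N\in H)-\mathbb P(W'_N\in H)$$

is the probability that $W_N\cdot e$ lies in an interval of length $G_0\le r$. By the Berry–Esseen theorem this is at most $C(r/\varepsilon+1)/\sqrt N\le C/A$. Hölder's inequality gives

$$\mathbb EG_N^\alpha\le Cr^\alpha A^{\alpha-1}.\tag{9}$$

**Step 3: the code follows the flat walks.** Start $Z_0,Z'_0$ uniformly on $B(a,\eta r)$ and $B(a',\eta r)$. Let $\zeta$ be the smaller of $N$ and the first time either walker leaves $B(a,Rr)$. Up to time $\zeta$ both stay in $B(a,2Rr)$.

For $j<\zeta$, (4) shows that the conditional law of $(F(Z_{j+1})-F(Z_j))/\varepsilon$ is within

$$\gamma=C(\delta+Rr)$$

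of $\nu$ in total variation. Take a maximal coupling of these two laws. Draw the flat steps first, and then draw $Z_{j+1}$ from this coupling conditionally on the step of $W$, with fresh randomness. Treat $Z'$ and $W'$ in the same way. After $\zeta$, let $Z$ and $Z'$ move independently. This defines a coupled walk.

Put $E_j=F(Z_j)-F(Z_0)-(W_j-W_0)$, and define $E'_j$ likewise. Before $\zeta$, an increment of $E$ has size at most $C\varepsilon$ and is nonzero with conditional probability at most $\gamma$. By (P3), its conditional mean is $\beta_F(Z_j)+O(\varepsilon^2)$. Apply Doob's inequality to the martingale part, and Lemma 3 with $\Gamma=C(\eta r)^{-m}$ to each coordinate of $F$. This yields

$$\mathbb E\max_{j\le\zeta}|E_j|^2\le Cr^2\big(A^2\gamma+A^2(R/\eta)^m\delta^2+A^4r^2\big),\tag{10}$$

and the same for $E'$. For fixed $A,R,\eta$, the bracket tends to zero with $r_0$ and $\delta$.

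Let $\Omega$ be the event that $|E_j|,|E'_j|\le\eta r$ for all $j\le\zeta$, and that both flat walks stay within $Rr/2$ of their starting points up to time $N$. By (10) and Doob's inequality for the flat walks,

$$\mathbb P(\Omega^c)\le CA^2/R^2$$

once $r_0$ and $\delta$ are small. On $\Omega$, both walkers remain within $Rr/2+3r<Rr$ of $a$. Hence $\zeta=N$ there, and $d_M(Z_N,Z'_N)\le C(G_N+\eta r)$. Off $\Omega$ we still have $d_M(Z_\zeta,Z'_\zeta)\le4Rr$.

**Step 4: conclusion.** Require $\delta\le c_0\eta$, so that $\delta\varepsilon\le\eta r$. By Lemma 2, $\mu^{-N}\le\exp(CA^2r_0^2)\le2$ for small $r_0$. By (6), $\mu^{-j}v(Z_j,Z'_j)$ is a submartingale. The triangle inequality, optional stopping and (9) give

$$v(a,a')\le2S(2\eta r)^\alpha+2\,\mathbb Ev(Z_\zeta,Z'_\zeta)\le CSr^\alpha\big(\eta^\alpha+A^{\alpha-1}+A^2R^{\alpha-2}\big).$$

Choose $A$ large, then $R$ large, then $\eta$ small, so that the right side is less than $Sr^\alpha/2$. This contradicts (8).

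Hence $S\le2r_0^{-\alpha}$. Passing from points of $U_x,U_{x'}$ to $x,x'$ changes distances by at most $2\delta\varepsilon$, which gives the stated bounds. The spread bound follows because each $\psi_y$ is supported in a set of diameter at most $4\varepsilon$. □

### B.4 AN ITÔ FORMULA FOR COUPLED WALKS

For a linear map $O:T_xM\to T_{x'}M$ and an orthonormal basis $(e_i)$ of $T_xM$, put

$$\mathcal L^O\Psi=L_x\Psi+L_{x'}\Psi+2\sum_i\nabla_x\nabla_{x'}\Psi(e_i,Oe_i).$$

By the singular value decomposition,

$$\mathcal H\Psi=\min_{\|O\|\le1}\mathcal L^O\Psi,\tag{11}$$

and the minimum is attained at a linear isometry.

Fix a smooth isometric embedding $\iota:M\to\mathbb R^D$. For any smooth extension of $\Psi$ to $\mathbb R^{2D}$, and an orthonormal basis $(e'_i)$ of $T_{x'}M$, the chain rule gives

$$\mathcal L^O\Psi=(L\iota(x),L\iota(x'))\cdot D\Psi+\sum_i\Big[D^2_{xx}\Psi(e_i,e_i)+D^2_{x'x'}\Psi(e'_i,e'_i)+2D^2_{xx'}\Psi(e_i,Oe_i)\Big].\tag{12}$$

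For a coupled walk let $\xi_{j+1}=\varepsilon^{-1}\exp_{Z_j}^{-1}Z_{j+1}$, define $\xi'_{j+1}$ likewise, and set

$$O_je=s^{-2}\,\mathbb E[\langle\xi_{j+1},e\rangle\,\xi'_{j+1}\mid\mathcal F_j].$$

By (P1) and Cauchy–Schwarz, $\|O_j\|\le1+o(1)$.

**Lemma 4.** *Fix $t>0$, a smooth $\Psi$, and a bound on the densities of $Z_0$ and $Z'_0$. Uniformly over coupled walks and stopping times $\zeta\le t/\tau$,*

$$\mathbb E\Psi(Z_\zeta,Z'_\zeta)-\mathbb E\Psi(Z_0,Z'_0)=\tau\,\mathbb E\sum_{j<\zeta}\mathcal L^{O_j}\Psi(Z_j,Z'_j)+o(1).$$

*Proof.* Put $J_j=\sum_{i<j}(P\iota-\iota-\tau L\iota)(Z_i)$. We claim that

$$\mathbb E\max_{j\le t/\tau}|J_j|=o(1).\tag{13}$$

Use (5). By Lemma 3 the sampling drift contributes $O(\delta)$. The terms with alternating sign cancel in consecutive pairs up to $O(\tau\varepsilon)$, so they contribute $O(\varepsilon)$. The remainders contribute $o(1)$. This proves (13).

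Let $\widetilde Z_j=\iota(Z_j)-J_j$, and define $\widetilde Z'_j$ likewise. The increment of $\widetilde Z$ has conditional mean exactly $\tau L\iota(Z_j)$. It equals $\varepsilon\xi_{j+1}+o(\varepsilon)$ uniformly, and (P1) gives $\mathbb E[\xi_{j+1}\otimes\xi_{j+1}\mid\mathcal F_j]=s^2\,\mathrm{Id}+o(1)$ on the tangent space.

Extend $\Psi$ with compact support and expand it to second order at $(\widetilde Z_j,\widetilde Z'_j)$. By (12), the conditional mean of its increment is

$$\tau\mathcal L^{O_j}\Psi(Z_j,Z'_j)+O\big(\tau(|J_j|+|J'_j|)\big)+o(\tau).$$

Sum up to $\zeta$. Then (13) bounds the accumulated error, and also allows us to replace $\widetilde Z,\widetilde Z'$ by $Z,Z'$ at time $\zeta$. □

### B.5 PROOF OF THEOREM 3

**Compactness.** By Theorem 2 and the triangle inequality, the lifts of $v_X$ and $v_Y$ are asymptotically equicontinuous on $M\times M$. The Arzelà–Ascoli argument gives a subsequence along which both converge uniformly to continuous pseudometrics. Steps have length at most $3\varepsilon$, so (1) and Theorem 2 show that the lifts satisfy $|\mu v_X-v_Y|\le C\varepsilon^{1/2}$. The two limits are therefore one pseudometric $w$, with maximum one. By Lemma 2 we may also assume that $(1-\mu)/\tau\to\kappa\in[0,\Lambda_1]$.

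Summing (6) and using uniform convergence, we obtain for stopping times $\zeta\le1/\tau$

$$\mathbb Ew(Z_\zeta,Z'_\zeta)-\mathbb Ew(Z_0,Z'_0)\ge-\kappa\tau\,\mathbb E\sum_{j<\zeta}w(Z_j,Z'_j)+o(1),\tag{14}$$

with equality for the optimal coupled walk.

**Proof of (a).** Let $w-\Psi$ have a local maximum at $z=(x,x')$. Adding a constant and a quartic term to $\Psi$, we may assume that the maximum is strict and equal to zero. Suppose $\mathcal H\Psi(z)+\kappa w(z)<0$.

Extend a minimizing isometry in (11) to a continuous field $O$ of isometries near $z$. There are $r,c>0$ such that

$$\mathcal L^O\Psi+\kappa w\le-c\ \text{ and }\ w-\Psi\le0\quad\text{on }B(z,2r),\qquad w-\Psi\le-c\quad\text{on }B(z,2r)\setminus B(z,r).$$

Start the walkers uniformly on $B(x,\eta)$ and $B(x',\eta)$, with $\eta$ small and fixed. Let $\zeta$ be the smaller of $\lfloor1/\tau\rfloor$ and the exit time from $B(z,r)$. By (P1) and the rotation invariance of $\nu$, we can couple the steps before $\zeta$ so that $\xi'_{j+1}=O(Z_j,Z'_j)\xi_{j+1}$ with conditional probability $1-o(1)$. Then $O_j=O(Z_j,Z'_j)+o(1)$. Subtracting Lemma 4 from (14) gives

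$$\mathbb E(w-\Psi)(Z_0,Z'_0)\le\mathbb E\big[(w-\Psi)(Z_\zeta,Z'_\zeta)-c\tau\zeta\big]+o(1)\le-c+o(1).$$

The left side does not depend on the code and tends to zero with $\eta$. This is a contradiction, so $w$ is a subsolution.

At a strict local minimum with $\mathcal H\Psi+\kappa w>0$, use the optimal coupled walk. Then (14) is an equality, and (11) gives $\mathcal L^{O_j}\Psi\ge\mathcal H\Psi-o(1)$. The same argument with reversed inequalities gives a contradiction. So $w$ is a supersolution.

If $\kappa=0$, then taking $O=0$ in (11) shows that $w$ is a subsolution for the elliptic operator $L_x+L_{x'}$. The strong maximum principle makes $w$ constant. This is impossible because $w$ vanishes on the diagonal and has maximum one.

**Proof of (b).** For nearby distinct $x,x'$, let $O$ be parallel transport along the geodesic from $x$ to $x'$, followed by the reflection that reverses the direction of that geodesic. If $e_1$ points along the geodesic, then $d_M$ changes linearly at rate $-2$ in the direction $(e_1,Oe_1)$. In the directions $(e_i,Oe_i)$ with $i\ge2$, its first variation vanishes and its second variation is bounded. Hence there are $r_*>0$ and $C_0$, depending only on $M$ and a bound for $|\nabla V|$, such that for increasing smooth $\omega$,

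$$\mathcal L^O\omega(d_M)\le4\omega''(d_M)+C_0\,\omega'(d_M)\qquad\text{when }0<d_M\le r_*.$$

Take $\omega(r)=r-br^2$ on $[0,r_1]$, where $r_1=1/(4b)\le r_*$ and $8b\ge C_0+1$. The right side is then at most $-1$. Let $A=1+\max(\Lambda_1,1/\omega(r_1))$.

If $w-A\omega(d_M)$ had a positive maximum on $\{d_M\le r_1\}$, it would be attained where $0<d_M<r_1$. There the subsolution property would give $0\le-A+\kappa$, which is false. So $w\le Ad_M$ on this set. Outside it, $w\le1\le Ad_M$. The constant $A$ is locally bounded in $V$.

**Proof of (c).** Start the optimal coupled walk uniformly on $B(x,\eta)$ and $B(x',\eta)$, and let $N=\lfloor t/\tau\rfloor$. If $L\phi=-\Lambda\phi$, Lemma 4 gives, uniformly for $j\le N$,

$$\mathbb E\phi(Z_j)=\mathbb E\phi(Z_0)-\Lambda\tau\sum_{i<j}\mathbb E\phi(Z_i)+o(1).$$

By Gronwall's lemma, $\mathbb E\phi(Z_N)\to e^{-\Lambda t}\mathbb E\phi(Z_0)$. Eigenfunctions span a dense subspace of $C(M)$, so $\mathbb Ef(Z_N)\to\mathbb E(e^{tL}f)(Z_0)$ for every continuous $f$. The same holds for $Z'$.

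For $f\in\mathrm{Lip}_1(w)$, equality in (6) gives

$$|\mathbb Ef(Z_N)-\mathbb Ef(Z'_N)|\le\mathbb Ev(Z_N,Z'_N)+o(1)=\mu^N\,\mathbb Ev(Z_0,Z'_0)+o(1).$$

Pass to the limit and then let $\eta\to0$. This gives $|e^{tL}f(x)-e^{tL}f(x')|\le e^{-\kappa t}w(x,x')$.

The $w$-Lipschitz functions form a unital algebra that separates the zero classes of $w$. By the Stone–Weierstrass theorem, they are dense among the continuous functions constant on these classes. Since $e^{tL}$ preserves the former and is continuous in the uniform norm, it preserves the latter. The zero classes thus form a lumping. □

### B.6 PROOF OF THEOREM 4

Let $\mathcal G_N$ be the set of $V$ for which

(i) $\Lambda_1,\dots,\Lambda_N$ are simple, with eigenfunctions $\phi_1,\dots,\phi_N$; and

(ii) for all distinct $i,j\in\{1,\dots,N\}$ there is a smooth $g:\mathbb R\to\mathbb R$ with $\int g(\phi_i)\phi_j\,d\mathfrak m\ne0$.

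Simple eigenvalues and their eigenfunctions depend continuously on $V$, so $\mathcal G_N$ is open. By Baire's theorem it suffices to show that each $\mathcal G_N$ is dense and that their intersection consists of unlumpable functions.

**Step 1: the conditions exclude lumpings.** Let $V\in\bigcap_N\mathcal G_N$. Take a lumping that is not total, and let $\mathcal A$ be its algebra of continuous functions. The quotient by a closed equivalence relation is compact Hausdorff, so $\mathcal A$ contains a nonconstant function.

If $f\in\mathcal A$ and $\Lambda$ is the lowest eigenvalue present in $f$, then $e^{\Lambda t}e^{tL}f$ converges uniformly to the corresponding component of $f$ as $t\to\infty$. Subtracting and repeating, all spectral components of $f$ lie in $\mathcal A$. So some $\phi_i$ with $i\ge1$ lies in $\mathcal A$, and with it every $g(\phi_i)$. By (ii), every $\phi_j$ lies in $\mathcal A$. Hence $\mathcal A=C(M)$, and the lumping is equality.

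**Step 2: condition (i) is dense.** Under the perturbation $V+tU$, an eigenvalue $\Lambda>0$ splits to first order according to the following bilinear form on its eigenspace:

$$(\phi,\psi)\mapsto\int U(\nabla\phi\cdot\nabla\psi-\Lambda\phi\psi)\,d\mathfrak m=\tfrac12\int U\,L(\phi\psi)\,d\mathfrak m.$$

Suppose that this form is a multiple of the inner product for every $U$, and that $\phi,\psi$ are orthonormal in the eigenspace. Then $L(\phi\psi)=L(\phi^2-\psi^2)=0$, so $(\phi+\mathrm i\psi)^2$ is constant. As $M$ is connected, $\phi$ is constant, a contradiction. Every multiple eigenvalue can therefore be split by an arbitrarily small perturbation. Finitely many such perturbations give (i).

**Step 3: condition (ii) is dense.** Fix $i\ne j$ and write $\phi=\phi_i$, $\psi=\phi_j$. Suppose that, on a nonempty open set of $V$ satisfying (i), we have $\int g(\phi)\psi\,d\mathfrak m=0$ for all smooth $g$. This property does not depend on the normalizations of $\phi$, $\psi$ and $\mathfrak m$. Differentiating along $V+tU$ gives

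$$\int\big(g'(\phi)\dot\phi\,\psi+g(\phi)\dot\psi+Ug(\phi)\psi\big)\,d\mathfrak m=0\tag{15}$$

for all smooth $U$ and $g$. Here

$$\dot\phi=\mathcal R_i(\nabla U\cdot\nabla\phi),\qquad\dot\psi=\mathcal R_j(\nabla U\cdot\nabla\psi),$$

and $\mathcal R_i:H^{-1}\to H^1$ is the bounded operator that inverts $-L-\Lambda_i$ on $\phi_i^\perp$ and annihilates $\phi_i$.

By Sard's theorem, the interior of the range of $\phi$ contains a compact interval of regular values. Let $\theta\ne0$ be smooth and supported in this interval. Put $\chi=\theta(\phi)\psi$, and use in (15)

$$U_n=\chi\cos(n\phi),\qquad g_n(t)=\theta(t)\cos(nt),\qquad n\to\infty.$$

Since $\nabla\phi\ne0$ on the support of $\chi$, we have $U_n\to0$ weakly in $L^2$, and hence strongly in $H^{-1}$. We evaluate the three terms of (15).

*The second term.* We have $\nabla U_n\cdot\nabla\psi\to0$ weakly in $H^{-1}$. So $\dot\psi\to0$ weakly in $H^1$ and strongly in $L^2$, and the term tends to zero.

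*The first term.* Put $u_n=-n^{-1}\chi\sin(n\phi)$. Then $\nabla u_n=-U_n\nabla\phi+O(1/n)$ uniformly. Taking the weighted divergence shows that

$$(-L-\Lambda_i)u_n-\nabla U_n\cdot\nabla\phi\to0\quad\text{in }H^{-1}.$$

Since $u_n\to0$ uniformly, it follows that $\dot\phi-u_n\to0$ in $H^1$.

The function $g_n'(\phi)$ is the derivative of the uniformly bounded function $g_n(\phi)$ along a fixed smooth vector field, equal to $\nabla\phi/|\nabla\phi|^2$ on $\phi^{-1}(\operatorname{supp}\theta)$. So $g_n'(\phi)\psi$ is bounded in $H^{-1}$, and we may replace $\dot\phi$ by $u_n$ at a cost tending to zero. The first term is therefore $\int\chi^2\sin^2(n\phi)\,d\mathfrak m+o(1)$.

*The third term* equals $\int\chi^2\cos^2(n\phi)\,d\mathfrak m$.

Thus (15) gives $\int\chi^2d\mathfrak m=0$, and $\psi$ vanishes on a nonempty open set. A nonzero eigenfunction on a connected manifold cannot do so (Aronszajn, 1957). Condition (ii) for the pair $(i,j)$ is therefore open and dense within (i). Intersecting over the finitely many pairs shows that $\mathcal G_N$ is dense. □

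### B.7 PROOF OF THEOREM 1 AND COROLLARY 1

**Lemma 5 (A stable lower bound).** *Let $V$ be unlumpable and $C>0$. There are $c>0$ and a neighbourhood $\mathcal N$ of $V$ with the following property. Suppose $w\le Cd_M$ is a pseudometric with maximum one, and the heat semigroup of some $V'\in\mathcal N$ preserves $\mathrm{Lip}_1(w)$. Then $w\ge c\,d_M$.*

*Proof.* Otherwise there are $V_n\to V$, with generators $L_n$, and corresponding pseudometrics $w_n$ with $\inf_{x\ne x'}w_n/d_M\to0$. Passing to a subsequence, $w_n\to w$ uniformly, and $\max w=1$.

Every $f\in\mathrm{Lip}_1(w)$ is the uniform limit of

$$f_n(x)=\min_{x'}\big(f(x')+w_n(x,x')\big),\qquad f_n\in\mathrm{Lip}_1(w_n).$$

For fixed $t>0$, the heat kernel and its derivatives depend continuously on $V$. Hence $e^{tL_n}f_n\to e^{tL}f$ in $C^1$, and $e^{tL}$ preserves $\mathrm{Lip}_1(w)$. As in Theorem 3(c), the zero classes of $w$ form a lumping of $(M,V)$. It is not total, so $w$ is a genuine metric, and the $w$-Lipschitz functions are dense in $C(M)$.

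Embeddings of $M$ form an open set in the $C^1$ topology. Fix $t>0$ so small that $e^{tL}\iota$ is an embedding. The operator $e^{tL}$ is bounded from $C^0$ to $C^1$, so there is a $w$-Lipschitz map $f:M\to\mathbb R^D$, uniformly close to $\iota$, for which $F=e^{tL}f$ is an embedding.

Rescale $f$ so that its coordinates lie in $\mathrm{Lip}_1(w)$, and approximate them as above. The maps $F_n=e^{tL_n}f_n$ converge to $F$ in $C^1$, and their coordinates lie in $\mathrm{Lip}_1(w_n)$. So there is $c'>0$ such that, for large $n$,

$$c'\,d_M(x,x')\le|F_n(x)-F_n(x')|\le\sqrt D\,w_n(x,x').$$

This contradicts the choice of $w_n$. □

**Lemma 6 (The eigenvalue is determined).** *There is at most one $\kappa\ge0$ for which (2) has a solution bounded above and below by positive multiples of $d_M$.*

*Proof.* We first prove comparison for the equation $u-\mathcal Hu=f$, with $f$ continuous. Identify $M$ with $\iota(M)$, and let $\Pi_x$ be the orthogonal projection onto $T_xM$. As $Q$ ranges over the orthogonal group of $\mathbb R^D$, the maps $\Pi_{x'}Q|_{T_xM}$ are contractions and include all isometries $T_xM\to T_{x'}M$. By (11) and (12),

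$$\mathcal H\Psi=(L\iota(x),L\iota(x'))\cdot D\Psi+\min_Q\operatorname{tr}(\Sigma_Q\Sigma_Q^{\mathsf T}D^2\Psi),\qquad \Sigma_Q=\begin{pmatrix}\Pi_x\\ \Pi_{x'}Q\end{pmatrix}.$$

The coefficients are Lipschitz, uniformly in $Q$.

Let $u_1$ be a continuous subsolution and $u_2$ a continuous supersolution. Maximize $u_1(z)-u_2(z')-\frac A2|z-z'|^2$ over $z,z'\in M\times M$. The theorem on sums applies on locally compact subsets of Euclidean space (Crandall et al., 1992, Theorem 3.2). It gives limiting second-order jets of $u_1$ at $z$ and of $u_2$ at $z'$, with common gradient $A(z-z')$ and Hessians $B_1,B_2$ satisfying $B_1\xi\cdot\xi-B_2\xi'\cdot\xi'\le3A|\xi-\xi'|^2$. Applying this to the columns of $\Sigma_Q(z)$ and $\Sigma_Q(z')$ gives

$$\max(u_1-u_2)\le u_1(z)-u_2(z')\le f(z)-f(z')+CA|z-z'|^2.$$

As $A\to\infty$ we have $A|z-z'|^2\to0$. Hence $u_1\le u_2$.

Now let $(w,\kappa)$ and $(w',\kappa')$ be as in the statement, with $\kappa<\kappa'$. Let $t>0$ be minimal with $w\le tw'$, and put $t'=t(1+\kappa)/(1+\kappa')<t$. For $f=(1+\kappa)tw'$, the function $w$ is a subsolution of $u-\mathcal Hu=f$ and $t'w'$ is a supersolution. So $w\le t'w'$, a contradiction. □

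*Proof of Theorem 1.* Around each unlumpable $V$, choose an open neighbourhood on which Theorem 3(b) holds with a single constant $C$. Shrink it so that Lemma 5 applies with this $C$. Let $\mathcal U$ be the union of these neighbourhoods. It is open, and it is dense by Theorem 4.

For $V\in\mathcal U$, Theorem 3(b),(c) and Lemma 5 show that every limit satisfies $c\,d_M\le w\le Cd_M$, with constants depending only on $M$ and $V$. By Lemma 6, all limits have the same eigenvalue $\kappa$, which also depends only on $M$ and $V$.

If the conclusion failed for some $r>0$, it would fail along a sequence of codes with $\varepsilon,\delta\to0$. Theorem 3 gives a subsequence converging to such a limit, along which the conclusion eventually holds. This is a contradiction. □

*Proof of Corollary 1.* Let $\check C_a$ be the nerve of the open geodesic balls of radius $a$ centred at the points of $X$. Apply Theorem 1 with additive error $r^2/2$, and put

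$$C_1^2=4C/c+1,\qquad a_1=\frac{r^2}{4C},\qquad a_2=\frac{2r^2}{c},\qquad a_3=\frac{2C_1^2r^2}{c}.$$

The two distance bounds give

$$\check C_{a_1}\subset R_r(X)\subset\check C_{a_2}\subset R_{C_1r}(X)\subset\check C_{a_3}.$$

Choose $r_0$ so that $a_3$ is below the convexity radius of $M$, and require $\delta\varepsilon<a_1$. The three families of balls are then nested good covers of $M$. The nerve theorem is compatible with inclusions of finite good covers having the same index set (Chazal & Oudot, 2008). So the three nerves have the homology of $M$, and the inclusions between them induce isomorphisms.

It follows that $H_*(R_r(X))\to H_*(\check C_{a_2})$ is surjective and that $H_*(\check C_{a_2})\to H_*(R_{C_1r}(X))$ is injective. The image of their composition is thus isomorphic to $H_*(M)$. The proof for $Y$ is identical. □

## C PROOFS FOR SECTION 4

We treat both parts of Proposition 2 together. In (a), take $M_1$ to be a point, $k=m$ and $b=1$.

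**Restriction to a mirror.** For a unit vector $e\in\mathbb R^{k+1}$, let $\mathsf R$ reflect the sphere factor in $e^\perp$. Let $\ell(x)$ be the inner product of $e$ with the sphere coordinate of $x$. Then $L\ell=-\Lambda\ell$ with $\Lambda=k/b^2$. Put

$$u(x)=w(x,\mathsf Rx).$$

This function is nonnegative and Lipschitz, and it vanishes on $\{\ell=0\}$. We claim that $Lu+\kappa u\ge0$ in the viscosity sense.

Since $\mathsf R$ is an isometry preserving $V$, the function $\widetilde w(x,x')=w(x,\mathsf Rx')$ is also a subsolution of (2). Let $u-\phi$ have a local maximum at $x_0$, which we may take to be strict and global. Maximize

$$\widetilde w(x,x')-\phi(x)-A|\iota(x)-\iota(x')|^2.$$

As $A\to\infty$, the maximizers tend to $(x_0,x_0)$ and the penalty tends to zero. For $O=\Pi_{x'}|_{T_xM}$, formula (12) gives

$$\mathcal L^O|\iota(x)-\iota(x')|^2=2\langle\iota(x)-\iota(x'),L\iota(x)-L\iota(x')\rangle+2\|\Pi_x-\Pi_{x'}\|_{\rm HS}^2\le C|\iota(x)-\iota(x')|^2.$$

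The subsolution inequality and (11) therefore yield $L\phi(x_0)+\kappa u(x_0)\ge0$ in the limit. This proves the claim.

For linear elliptic operators with smooth coefficients, continuous viscosity subsolutions are distributional subsolutions (Ishii, 1995). So $\vartheta=(Lu+\kappa u)\,\mathfrak m$ is a nonnegative measure. Test it against smooth approximations of $\ell_+$, and integrate by parts on $\{\ell>0\}$. Since $u$ vanishes on the boundary,

$$0\le\int\ell_+\,d\vartheta=-\int\nabla u\cdot\nabla\ell_+\,d\mathfrak m+\kappa\int u\ell_+\,d\mathfrak m=(\kappa-\Lambda)\int u\ell_+\,d\mathfrak m.\tag{16}$$

**Products.** In (b) we have $\kappa\le\Lambda_1(M,V)\le\Lambda_1(M_1,V)<\Lambda$. By (16), $u=0$ on $\{\ell>0\}$, for every $e$. Any two distinct points of a fibre are exchanged by such a reflection. This proves (b).

**Spheres.** In (a) we have $\kappa\le\Lambda_1=m=\Lambda$. If $\kappa<m$, the same argument would give $w=0$. So $\kappa=m$, and (16) shows that $\vartheta$ vanishes on the open hemisphere. Thus $u$ lies in the first Dirichlet eigenspace of the hemisphere, which is spanned by $\ell$.

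Since $x-\mathsf Rx=2\ell(x)e$, it follows that $w(x,x')=\|x-x'\|$ for a nonnegative, absolutely homogeneous function $\|\cdot\|$ on $\mathbb R^{m+1}$. Every nondegenerate triangle can be translated and scaled so that its vertices lie on the unit sphere. The triangle inequality for $w$ therefore makes $\|\cdot\|$ a seminorm.

**Every seminorm occurs on the circle.** Let $X=Y$ be the vertices of a regular $n$-gon, and let $\pi(x,y)\propto K(d_M(x,y)/\varepsilon)$ with $\varepsilon\to0$ and $n\varepsilon\to\infty$. These are codes with constant $p,q$ and $\delta\to0$. By symmetry, the barycentre of $\varphi_x$ in $\mathbb R^2$ is $\mu x$ for some $\mu>0$ independent of $x$.

For the ground cost $\|y-y'\|$, Jensen's inequality bounds the transport cost between $\varphi_x$ and $\varphi_{x'}$ from below by $\mu\|x-x'\|$. The reflection exchanging $x$ and $x'$ preserves the polygon. Leave the common mass in place and reflect the rest. Since $K$ is nonincreasing, every displacement is a nonnegative multiple of $x'-x$, so this plan attains the bound. The same holds for the columns.

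Every seminorm thus solves (1) with the same eigenvalue $\mu$. The Euclidean norm gives a pair of genuine metrics, so this eigenvalue is leading by Lemma 1. Normalizing and passing to the limit completes the proof. □
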